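# The Exact Worst-Case Error of the Sum-of-Squares Relaxation for PnP and for Quartics on the Three-Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract:** With the object-space cost, the "Perspective-n-Point" (PnP) problem amounts to minimizing a quartic form over the sphere $S^3$. The usual tool is the degree-four "Sum Of Squares" (SOS) relaxation, which is known to fail on some inputs. We determine exactly how large the failure can be. For every quartic form in four variables, the SOS bound lies below the true minimum by at most $2/25$ of the range of the form on the sphere. This constant is attained by a PnP instance built from the twelve vertices of an icosahedron. The extremal quartic is unique up to orthogonal changes of variables, positive scaling, and adding a constant on the sphere. The best earlier bound known to us was the entire range. As a consequence, Hilbert's theorem on ternary quartics has a sharp quantitative counterpart in four variables: a positive quartic form whose maximum on the sphere is at most $27/2$ times its minimum is a sum of squares, and $27/2$ cannot be increased.

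**Keywords:** the PnP problem; polynomial optimization; sums of squares; relaxation gap

## 1. Introduction

In the PnP problem, a calibrated camera observes known points $p_1,\dots,p_n\in\mathbb R^3$ along unit directions $u_1,\dots,u_n$, and its pose must be recovered. Following [1,2], we measure the squared distances of the moved points from their lines of sight:

$$\sum_i \|(I-u_iu_i^t)(Rp_i+T)\|^2 .\tag{1}$$

The lines are full lines, so no positive-depth constraint is imposed. The best translation $T$ is linear in the rotation $R$. In turn, $R$ is quadratic in a unit quaternion $z=(\omega,X)\in S^3$:

$$R=(\omega^2-\|X\|^2)I+2XX^t+2\omega[X]_\times .$$

Hence, minimizing Equation (1) means minimizing a quartic form $f$ over $S^3$.

Keren, Osadchy and Shahar [2] use the homogeneity of $f$ to solve the degree-four SOS relaxation with a $10\times10$ semidefinite program. They also observe that, by Hilbert's theorem [3], the relaxation is exact on every two-dimensional "slice" of $S^3$. On the whole sphere it is not always exact [4,5], and they raise the question of bounding the difference between the relaxed and true optima. We answer this question with the optimal constant.

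Section 2 states the result and reviews earlier work. Section 3 converts a solution of the relaxed problem into a signed combination of fifteen points, and estimates its negative part under a balancing condition. Section 4 proves that this condition can always be met. Section 5 completes the proof and presents the worst PnP instance. Conclusions are given in Section 6, and two topological lemmas are proved in Appendix A.

## 2. The Relaxation and Its Dual

Write $q(z)=\|z\|^2$. Let $f_{\min}$ and $f_{\max}$ be the extreme values of $f$ on $S^3$. A *quadric* is a quadratic form.

**Definition 1.** *For a real quartic form $f$ in four variables,*

$$f_{\rm sos}=\max\{\gamma:\ f-\gamma q^2\text{ is a sum of squares of quadrics}\}.$$

This is the value computed by Algorithm 1 of [2]. It equals the degree-four Lasserre bound on the sphere [6].

The extremal example is easiest to describe on a hyperplane of $\mathbb R^5$. Let

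$$V=\{\xi\in\mathbb R^5:\ \xi_1+\dots+\xi_5=0\},\qquad F(\xi)=\xi_1^4+\dots+\xi_5^4 .$$

**Theorem 1.** *Every real quartic form $f$ in four variables satisfies*

$$0\le f_{\min}-f_{\rm sos}\le \frac{2}{25}\,(f_{\max}-f_{\min}).\tag{2}$$

*If $f$ is not constant on $S^3$, equality holds on the right if and only if $f=\alpha q^2+\beta\,F\circ U$ for some $\alpha\in\mathbb R$, some $\beta>0$, and some linear isometry $U:\mathbb R^4\to V$. Equality is attained by a PnP instance with twelve points.*

Bounds of this type, for any number of variables, were obtained by Nie [7] and by Fang and Fawzi [8]. For four variables, the best bound we know of is Saunderson's ([9], Corollary 2.3), which is Equation (2) with $1$ in place of $2/25$. It rests on El Khadir's theorem that convex quaternary quartics are sums of squares [10]. In a different direction, Coleman and Pasechnik [11] recently proved that every nonnegative quaternary quartic becomes SOS after multiplication by a suitable quadric. Their certificate has degree six, whereas Theorem 1 concerns the degree-four program.

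### 2.1. Pseudo-Expectations

A *pseudo-expectation* is a linear functional $L$ on quartic forms with $L(h^2)\ge0$ for every quadric $h$. Its *kernel* is the space $W_L=\{h:L(h^2)=0\}$. Point evaluations $\delta_z$ are examples. By duality,

$$f_{\rm sos}=\min\{L(f):\ L\text{ is a pseudo-expectation},\ L(q^2)=1\}.\tag{3}$$

The feasible set is compact and convex, so the minimum is attained at an extreme point.

Let $\mathcal D$ be the set of pseudo-expectations whose kernel is four-dimensional and has no common zero in $\mathbb C^4\setminus\{0\}$. Blekherman ([12], Corollary 2.3, Lemma 2.4 and Theorem 2.7) proved that *every extreme point in Equation (3) is a point evaluation or belongs to $\mathcal D$*. The main step toward Theorem 1 is the following.

**Theorem 2.** *Every $L\in\mathcal D$ can be written as $L=\mu_+-\mu_-$, where $\mu_+$ and $\mu_-$ are positive measures on $\mathbb R^4$ with ten and five atoms, respectively, and*

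$$\mu_-(q^2)\le\frac{2}{27}\,\mu_+(q^2).$$

### 2.2. Residues

We use three classical facts [13,14]. Let $Q=(Q_1,\dots,Q_4)$ be real quadrics with no common zero in $\mathbb C^4\setminus\{0\}$, and let $J=\det DQ$ be their Jacobian, which is a quartic form.

- **(R1)** The graded algebra $\mathbb R[z]/(Q)$ has dimensions $1,4,6,4,1$, and multiplication in complementary degrees is a perfect pairing. The functionals on quartics that vanish on the ideal $(Q)$ are the multiples of the global residue $\operatorname{Res}_Q\ne0$. It depends continuously on $Q$, and $\operatorname{Res}_{MQ}=\operatorname{Res}_Q/\det M$ for invertible $M$.
- **(R2)** For $b\in\mathbb R^4$, the algebra $\mathcal A=\mathbb R[z]/(Q-b)$ has dimension $16$, and its associated graded algebra is $\mathbb R[z]/(Q)$. Its global residue $\Lambda$ vanishes on polynomials of degree at most three and equals $\operatorname{Res}_Q$ on quartic forms. The form $(g,h)\mapsto\Lambda(gh)$ is nondegenerate on $\mathcal A$. The functional $\Lambda$ is a sum of local terms, and a simple solution $z$ of $Q(z)=b$ contributes $\delta_z/J(z)$.
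- **(R3)** Suppose that three quadrics $h_1,h_2,h_3$ meet in exactly eight points $v_i$ of $\mathbb{CP}^3$. Up to scale, the values of quadrics at these points satisfy exactly one linear relation, namely $\sum_i h(v_i)/K(v_i)=0$. Here $K(v)$ is defined at a common zero $v$ by $\det(\nabla h_1(v),\nabla h_2(v),\nabla h_3(v),y)=K(v)\,v^ty$ for all $y$. It is nonzero exactly when $v$ is a simple isolated zero.

For $L\in\mathcal D$, fact (R1) lets us choose a basis $Q$ of $W_L$ with $L=\operatorname{Res}_Q$. Its Jacobian $J=J_L$ does not depend on this choice, and it varies continuously with $L$.

## 3. From Eight Points to Fifteen

Throughout this section, $L\in\mathcal D$ is fixed, and $x\in\mathbb R^4$ satisfies $J(x)=-2$. The choice of $x$ is the subject of Section 4.

### 3.1. The Eight-Point Formula

Formulas of the following kind go back to Blekherman [12]. We need the additional fact that the condition $J(x)<0$ makes all eight points real and determines their signs.

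**Lemma 1.** *The equation $Q(z)=Q(x)$ has sixteen simple solutions*

$$\pm x,\qquad \pm z_1,\dots,\pm z_4,\qquad \pm\sqrt{-1}\,z_5,\dots,\pm\sqrt{-1}\,z_7,$$

*where all $z_i$ are real. The numbers $w_i=2/J(z_i)$ are positive. With $a_0=x$ and $a_i=\sqrt{w_i}\,z_i$, we have*

$$L=\sum_{i=1}^7w_i\delta_{z_i}-\delta_x,\qquad \sum_{i=1}^7w_i=1,\qquad \sum_{j=1}^4a_ja_j^t=a_0a_0^t+\sum_{i=5}^7a_ia_i^t .\tag{4}$$

*Both $(a_1,a_2,a_3,a_4)$ and $(a_0,a_5,a_6,a_7)$ are bases of $\mathbb R^4$.*

**Proof.** Apply (R2) with $b=Q(x)\ne0$. The even and odd parts $\mathcal A^+$ and $\mathcal A^-$ each have dimension eight, and they are orthogonal for the form $\Lambda(gh)$.

In $\mathcal A^-$, the linear forms span a totally isotropic subspace of dimension four. The signature there is therefore $(4,4)$. In $\mathcal A^+$, the element $1$ is isotropic, and $1^\perp/\mathbb R1$ is the space of quadrics modulo $W_L$, with the positive definite form $L(h^2)$. The signature there is therefore $(7,1)$.

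The simple solutions $\pm x$ split off a factor $\mathbb R$ of $\mathcal A^+$, on which the form is negative. Hence, the form is positive definite on the complementary factor. That factor can then contain neither a nonzero nilpotent element nor a factor $\mathbb C$, so it is $\mathbb R^7$.

This gives seven further pairs $\pm z$ of solutions, each preserved by complex conjugation. We have found sixteen distinct solutions, so all are simple, and the seven weights $2/J(z)$ are positive. Each pair is real or purely imaginary. In $\mathcal A^-$, a real pair with a positive weight contributes a positive square, while an imaginary pair and the pair $\pm x$ each contribute a negative square. The signature $(4,4)$ thus forces exactly three imaginary pairs.

Evaluating $\Lambda$ on quartics, on $1$, and on quadrics gives the three identities in Equation (4). If the matrix in the last identity were singular, some nonzero linear form $m$ would vanish at all eight points. Then $W_L$ would consist of the multiples of $m$, which have common zeros. This proves the last claim. □

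By Equation (4), the two bases are related by an orthogonal matrix. Hence $x=\sum_{j=1}^4c_ja_j$ with $\sum_jc_j^2=1$. We call $x$ *admissible* if all $c_j\ne0$, and we assume this for the rest of the section. The index $j$ always runs from $1$ to $4$. Set

$$k_j=c_j^2,\qquad y_j=a_j/c_j,\qquad \gamma_j=w_j/k_j .$$

After changing the signs of some $z_j$, we have $y_j=\sqrt{\gamma_j}\,z_j$. Also,

$$\sum_jk_j=1,\qquad \sum_jk_jy_j=x,\qquad \sum_jk_j\gamma_j<1 .\tag{5}$$

### 3.2. Splitting the Points

The negative mass in Equation (4) is too large for our purpose. To reduce it, we replace each of the eight points by two points on the line it spans, and then translate the whole configuration.

Put $z_0=x$ and $w_0=-1$. Put $\varepsilon_i=1$ for $i\le4$, and $\varepsilon_i=-1$ for $i\ge5$.

**Lemma 2.** *Let $\varphi$ be a linear form and let $\theta>0$. Suppose that each polynomial $h_i(t)=\varepsilon_it^2-\varphi(z_i)t+\theta$ has two distinct real roots. Then the signed measure*

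$$\nu=\sum_{i=0}^7\ \sum_{h_i(t)=0}\frac{\varepsilon_iw_i}{t^3h_i'(t)}\,\delta_{tz_i-x}$$

*vanishes on polynomials of degree at most three, and equals $L$ on quartic forms.*

**Proof.** Let $g$ have degree at most four, and write $g(z-x)=g_0+g_1(z)+\dots+g_4(z)$ in homogeneous parts. Note that $g_4$ is also the quartic part of $g$. The finite residues of the one-variable function $g(tz_i-x)/(t^3h_i(t))$ sum to $\varepsilon_ig_4(z_i)$. Its residue at $t=0$ is

$$\left[\frac{g_2(z_i)}{\theta}+\frac{g_1(z_i)\varphi(z_i)}{\theta^2}+\frac{g_0\,\varphi(z_i)^2}{\theta^3}\right]-\frac{\varepsilon_ig_0}{\theta^2}.$$

Multiply by $\varepsilon_iw_i$ and sum over $i$. The bracket is a fixed quadric evaluated at $z_i$, and Equation (4) gives $\sum_{i=0}^7\varepsilon_iw_iz_iz_i^t=0$ and $\sum_{i=0}^7w_i=0$. So the residues at $0$ cancel, and we are left with $\nu(g)=L(g_4)$. □

We now choose $\varphi$ and $\theta$ in terms of a single parameter $\tau>0$. Let $\theta=1+\tau$, and let $d\in(0,2)$ solve

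$$\sum_jk_j\sqrt{(\tau+d)^2+4\theta\gamma_j}=\tau+2 .\tag{6}$$

The left side is strictly increasing for $d\ge0$, and it exceeds $\tau+2$ at $d=2$. At $d=0$, it is smaller than $\sqrt{\tau^2+4\theta}=\tau+2$, by concavity and Equation (5). So $d$ exists, is unique, and depends continuously on the data. Put

$$C=\tau+d,\qquad r_j=\sqrt{C^2+4\theta\gamma_j},\qquad \sigma_j=\frac{C+r_j}{2\theta},$$

and define $\varphi$ by $\varphi(y_j)=r_j$. By Equations (5) and (6),

$$\varphi(x)=\theta+1,\qquad \sum_jk_j\sigma_j=1+\frac{d}{2\theta}.\tag{7}$$

The atoms of $\nu$ are now as follows.

- For $i=0$, the roots are $1$ and $\theta$. They give the origin, with weight $1/\tau$, and the point $e_0=\tau x$, with weight $-\beta_0$, where $\beta_0=1/(\tau\theta^3)$.
- For $i=j\in\{1,\dots,4\}$, substitute $t=\sqrt{\gamma_j}\,s$. The roots are $s=(r_j\pm C)/(2\gamma_j)>0$, and they give the points $sy_j-x$, with weights $\pm k_j/(Cs^3)$. The smaller root equals $1/\sigma_j$. So the negative atom is $e_j=y_j/\sigma_j-x$, with weight $-\beta_j$, where $\beta_j=k_j\sigma_j^3/C$.
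- For $i\ge5$, the roots satisfy $t_-<0<t_+$. Both weights $w_i/(t_\pm^3(t_\pm-t_\mp))$ are positive.

Therefore,

$$\nu=\mu_++\frac1\tau\,\delta_0-\mu_-,\qquad \mu_-=\sum_{i=0}^4\beta_i\delta_{e_i},\tag{8}$$

where $\mu_+$ has ten atoms, none of them at the origin. Quartic forms vanish at the origin, so $L=\mu_+-\mu_-$. We write $P=\mu_+(q^2)$ and $N=\mu_-(q^2)$, so that $L(q^2)=P-N$.

### 3.3. Estimating the Negative Mass

**Definition 2.** *Let $\kappa=2\tau^2\|x\|^2/(d\theta^2)$. The pair $(x,\tau)$ is* balanced *if $\|y_j-\sigma_jx\|^2=\kappa C$ for $j=1,\dots,4$.*

**Lemma 3.** *If $(x,\tau)$ is balanced, then*

$$\frac NP\le\Phi(\tau,d):=\frac{\tau d(2-d)}{(2\tau+d)(2\tau+d+2)}\le\frac2{27}.$$

*If, in addition, $N/P=2/27$, then $\tau=d=2/3$ and all $\sigma_j=6/5$. In that case, $q$ takes a single value $q_-$ on the atoms of $\mu_-$, and the value $\frac{27}{2}q_-$ on the atoms of $\mu_+$.*

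**Proof.** Put $\alpha_0=d/(2\theta\tau)$ and $\alpha_j=k_j\sigma_j$. By Equations (5) and (7),

$$\sum_{i=0}^4\alpha_ie_i=0,\qquad A:=\sum_{i=0}^4\alpha_i=\frac{2\tau+d}{2\tau}.$$

The five points $e_i$ span $\mathbb R^4$, so this is their only linear relation. Since $A\neq0$, they are affinely independent. Let $\ell$ be the affine function with $\ell(e_i)=q(e_i)$ for all $i$.

Definition 2 gives $q(e_i)=\kappa\alpha_i/\beta_i$ for $i=0,\dots,4$. Put $H=\sum_jk_j/\sigma_j$ and

$$Z=\sum_{i=0}^4\frac{\alpha_i^2}{\beta_i}=\frac{d^2\theta}{4\tau}+CH .$$

Then $N=\kappa^2Z$, and $\ell(0)=\sum_i\alpha_iq(e_i)/A=\kappa Z/A$.

By Lemma 2, $\nu$ vanishes on $q\ell$ and on $\ell^2$. By Equation (8), this means

$$\mu_+(q\ell)=N,\qquad \mu_+(\ell^2)=N-\frac{\ell(0)^2}{\tau}=N\left(1-\frac{Z}{\tau A^2}\right).$$

The Cauchy–Schwarz inequality $\mu_+(q\ell)^2\le\mu_+(q^2)\,\mu_+(\ell^2)$ now gives

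$$\frac NP\le1-\frac{Z}{\tau A^2}=\frac{\tau\,[\,4C(1-H)-d^2\,]}{(2\tau+d)^2}.$$

By Jensen's inequality and Equation (7), $H\ge2\theta/(2\theta+d)$. Hence,

$$4C(1-H)-d^2\le\frac{4Cd}{2\theta+d}-d^2=\frac{d(2-d)(2\tau+d)}{2\tau+d+2},$$

which proves $N/P\le\Phi$.

The inequality $\Phi\le2/27$ is equivalent to

$$8\tau^2+b\tau+2d(d+2)\ge0,\qquad\text{where } b=27d^2-46d+8 .$$

This holds strictly when $b\ge0$. When $b<0$, the discriminant of this quadratic in $\tau$ is

$$b^2-64d(d+2)=(3d-2)^2(81d^2-168d+16)=(3d-2)^2(3b-30d-8)\le0 .$$

So the inequality always holds, with equality only at $d=\tau=2/3$.

Finally, suppose that $N/P=2/27$. Equality in Jensen's inequality makes all $\sigma_j$ equal, and their value is $6/5$ by Equation (7). All five ratios $\alpha_i/\beta_i$ then equal $25/27$, so $\ell$ is a constant $q_-$. Equality in the Cauchy–Schwarz inequality gives $q=(P/N)\,\ell$ on the atoms of $\mu_+$. □

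## 4. Finding a Balanced Pair

Balancing imposes four equations on the four-dimensional vector $v=\tau x$. We solve them using the Brouwer degree [15].

Every $v$ with $J_L(v)<0$ can be written uniquely as $\tau x$ with $\tau>0$ and $J_L(x)=-2$. Let $\mathcal O_L$ be the set of such $v$ for which $x$ is admissible. Define $\Xi_L:\mathcal O_L\to\mathbb R^4$ by

$$\Xi_L(v)=\sum_j\left(\|y_j-\sigma_jx\|^2-\kappa C\right)y_j .$$

This expression does not depend on the order or the signs of the $z_j$, and it is odd in $v$. Since the $y_j$ form a basis, the zeros of $\Xi_L$ are exactly the balanced pairs. Simple solutions of a polynomial system vary continuously. Hence, the set $\{(L,v):v\in\mathcal O_L\}$ is open in $\mathcal D\times\mathbb R^4$, and $\Xi$ is continuous on it.

### 4.1. Compactness

**Lemma 4.** *Suppose that $L_n\to L$ in $\mathcal D$ and $\Xi_{L_n}(v_n)=0$. Then a subsequence of $(v_n)$ converges to a zero of $\Xi_L$ in $\mathcal O_L$.*

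**Proof.** Choose convergent bases of the kernels, and let $g_n$ be the sum of the squares of the $n$-th basis. The forms $g_n$ converge to a strictly positive form, and

$$0=L_n(g_n)\ge P_n\,(g_n)_{\min}-N_n\,(g_n)_{\max}.$$

So $N_n/P_n$ is bounded away from zero. By Lemma 3, so is $\Phi(\tau_n,d_n)$. Since

$$\Phi(\tau,d)\le\min\{\tau,\ 1/(4\tau),\ d/2\},$$

the numbers $\tau_n$, $1/\tau_n$ and $1/d_n$ are bounded. Lemma 3 also gives

$$\frac{\tau_n^3}{\theta_n^3}\,\|x_n\|^4\le N_n\le\frac2{25}L_n(q^2),$$

so $x_n$ is bounded as well.

Pass to a subsequence with $\tau_n\to\tau>0$ and $x_n\to x$. Then $J_L(x)=-2$, so Lemma 1 applies to $(L,x)$. With suitable labels and signs, the vectors $a_j$ converge to those of $(L,x)$, none of which is parallel to $x$. For each $n$, balancing gives

$$\operatorname{dist}(a_j,\mathbb Rx_n)=|c_j|\operatorname{dist}(y_j,\mathbb Rx_n)\le|c_j|\sqrt{\kappa C}.$$

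The left side has a positive limit, and $\kappa C$ is bounded. So the $c_j$ stay away from zero, and $x$ is admissible. By continuity, $\Xi_L(\tau x)=0$. □

### 4.2. A Symmetric Functional

Identify $\mathbb R^4$ isometrically with $V$. Let $Q$ be a basis of the span of the quadrics $\xi_i^2-\xi_{i'}^2$. They have no nontrivial common zero, because five signs cannot sum to zero.

The derivative of $Q$ at $\xi$ is, in suitable bases, the map $V\to\mathbb R^5/\mathbb R\mathbf 1$ given by $\operatorname{diag}(2\xi)$. So $J$ is proportional to

$$\det\begin{pmatrix}\operatorname{diag}(\xi)&\mathbf 1\\ \mathbf 1^t&0\end{pmatrix}=-E_4(\xi),$$

where $E_k$ is the $k$-th elementary symmetric polynomial. Rescale one member of $Q$ so that $J=\frac2{15}E_4$, and put $L_*=\operatorname{Res}_Q$.

The point $x_*=(4,-1,-1,-1,-1)$ satisfies $J(x_*)=-2$. The sixteen solutions of $Q(z)=Q(x_*)$ can be listed directly, in the notation of Lemma 1:

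- $z_1,\dots,z_4$ are obtained from $\sqrt5\,(2,-1,-1,-1,1)$ by permuting the last four coordinates. Their weights are $2/J=1/5$.
- $\pm z_5,\pm z_6,\pm z_7$ are obtained in the same way from $\sqrt{15}\,(0,1,1,-1,-1)$. Their weights are $2/J=1/15$.

By (R2), the identities in Equation (4) hold. For every quadric $h$, they give

$$h(a_0)^2=\Big(\sum_{i=1}^7\varepsilon_ih(a_i)\Big)^2\le\sum_{i=1}^7\frac{h(a_i)^2}{w_i},\tag{9}$$

which says that $L_*(h^2)\ge0$. Thus $L_*\in\mathcal D$, by (R1). Up to scale, $L_*$ is the pseudo-expectation of Grigoriev [16] and Laurent [17] for five signs with sum zero.

**Lemma 5.** *The degree of $\Xi_{L_*}$ on $\mathcal O_{L_*}$ is nonzero.*

**Proof.** The zero set is compact by Lemma 4, so the degree is defined. On $\mathcal O_{L_*}$, we have $E_4<0$ and $E_2=-\|\xi\|^2/2<0$. Newton's inequality $E_3^2\ge E_2E_4$ shows that $E_3$ does not vanish there. Hence $\mathcal O_{L_*}$ is the disjoint union of its open subset $\mathcal O^+=\{E_3>0\}$ and of $-\mathcal O^+$. Since $\Xi_{L_*}$ is odd, it has the same degree on both. We show that this degree is odd.

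The map $\Xi_{L_*}$ is built from the kernel, the Jacobian, and the norm. It therefore commutes with permutations of the coordinates. By Lemma A1, restricting to the fixed space of an involution preserves the parity of the degree. We apply this to $(23)(45)$ and then to $(24)(35)$, which commute. What remains of $\mathcal O^+$ is the ray $\{\tau x_*:\tau>0\}$.

On this ray, $k_j=1/4$ and $\gamma_j=4/5$. The vectors $y_j-x_*$ are orthogonal to $x_*$ and have squared norm $12$. Also $\sigma_j=1+d/(2\theta)$. Hence,

$$\Xi_{L_*}(\tau x_*)=4\left(12+\frac{5d^2}{\theta^2}-\frac{40\,\tau^2(\tau+d)}{d\,\theta^2}\right)x_* .$$

As $\tau\to0$, Equation (6) gives $d\to2/\sqrt5$, so the coefficient is positive for small $\tau$. As $\tau\to\infty$, it tends to $-\infty$, because $0<d<2$. The degree on the ray is therefore $-1$. □

### 4.3. Proof of Theorem 2

By Lemma 3, it suffices to find a zero of $\Xi_L$ for every $L\in\mathcal D$.

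Suppose first that $J_L$ takes a negative value. By Lemma A2, there is a path in $\mathcal D$ from $L$ to $L_*$. By Lemma 4, the zeros of $\Xi$ over this path form a compact set, so the degree is constant along the path. By Lemma 5, it is nonzero, and $\Xi_L$ has a zero.

Now let $L\in\mathcal D$ be arbitrary. The form $J_L$ vanishes at some $z\in S^3$. Otherwise, $Q/\|Q\|:S^3\to S^3$ would be a covering map, hence injective, although it is even. Small changes of $Q$ produce all small changes of the singular matrix $DQ(z)$. So there are $Q^{(n)}\to Q$ with $\det DQ^{(n)}(z)<0$.

By (R1), the quadratic forms $h\mapsto\operatorname{Res}_{Q^{(n)}}(h^2)$ have rank six. They converge to a positive semidefinite form of rank six, so $\operatorname{Res}_{Q^{(n)}}\in\mathcal D$ for large $n$. The first case applies to these functionals, and Lemma 4 gives a zero of $\Xi_L$. □

A related density argument, which produces real point configurations for ternary sextics, appears in [18].

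## 5. Results

### 5.1. The Upper Bound

Let $L$ be an extreme point attaining the minimum in Equation (3). If $L$ is a point evaluation, then $f_{\rm sos}=f_{\min}$. Otherwise $L\in\mathcal D$, and we use the decomposition given by a balanced pair. It satisfies $P-N=1$ and $N\le\frac2{27}P$, so $N\le\frac2{25}$. Therefore,

$$f_{\rm sos}=\mu_+(f)-\mu_-(f)\ \ge\ Pf_{\min}-Nf_{\max}\ \ge\ f_{\min}-\frac2{25}(f_{\max}-f_{\min}).\tag{10}$$

This proves Equation (2).

### 5.2. The Worst PnP Instance

We first check that $F$ attains equality. We have

$$F-\tfrac15q^2=\tfrac15\sum_{i<i'}(\xi_i^2-\xi_{i'}^2)^2,$$

and $L_*$ vanishes on the right side. Hence $F_{\rm sos}=1/5$.

At a critical point of $F$ on the unit sphere of $V$, all five coordinates are roots of one cubic with no quadratic term. If they take two values, the point is proportional to $(4,-1,-1,-1,-1)$ or $(3,3,-2,-2,-2)$, up to order. If they take three values, these values sum to zero, and the point is proportional to $(1,-1,0,0,0)$ or $(1,1,-1,-1,0)$. The corresponding values of $F$ are $13/20$, $7/30$, $1/2$ and $1/4$. Thus,

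$$F_{\min}-F_{\rm sos}=\frac1{30}=\frac2{25}\left(\frac{13}{20}-\frac7{30}\right).$$

We now realize this form as a PnP cost. Let $\psi=(1+\sqrt5)/2$. Take the two pairs

$$u=\frac{(0,1,\pm\psi)}{\sqrt{1+\psi^2}},\qquad p=\frac{(0,\psi,\mp1)}{\sqrt{1+\psi^2}},$$

and their simultaneous cyclic shifts, which gives six pairs in all. For each pair, let both $p$ and $-p$ be observed along the line spanned by $u$. These twelve points are the vertices of a regular icosahedron.

The terms linear in $T$ cancel in Equation (1), so the best translation is $T=0$. For the two displayed pairs,

$$u^tRp=\tfrac2{\sqrt5}\left[X_2^2-X_3^2\pm\left(X_2X_3+\sqrt5\,\omega X_1\right)\right].$$

The cost $f=12q^2-2\sum(u^tRp)^2$, with the sum taken over the six pairs, therefore satisfies

$$f-\tfrac{24}5q^2=\tfrac45\Big[9\omega^4-2\omega^2\|X\|^2+\|X\|^4+20\sum_{i<i'}X_i^2X_{i'}^2-24\sqrt5\,\omega X_1X_2X_3\Big].$$

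Define an isometry $U:\mathbb R^4\to V$ by

$$\xi_1=\frac{2\omega}{\sqrt5},\qquad \xi_2,\dots,\xi_5=-\frac{\omega}{2\sqrt5}+\frac{\pm X_1\pm X_2\pm X_3}{2},$$

using the four sign patterns whose product is $+1$. Expanding $F\circ U$ shows that the bracket above equals $20(F\circ U-q^2/5)$. So $f=\frac85q^2+16\,F\circ U$, and

$$f_{\rm sos}=\frac{24}5,\qquad f_{\min}=\frac{16}3,\qquad f_{\max}=12 .$$

Narrowing the field of view does not improve the constant. Inside any open cone, choose six unit vectors $v_m$ such that the matrices $v_mv_m^t$ form a basis of the symmetric $3\times3$ matrices. Then $\sum(u^tRp)^2=\sum_mv_m^tRS_mR^tv_m$ for suitable symmetric matrices $S_m$. Adding a multiple of $I$ to $S_m$ changes this function by a constant, so we may assume that each $S_m$ is a sum of three matrices $pp^t$. Observing the corresponding points $\pm p$ along $v_m$ gives a 36-point instance whose cost differs from $f$ by a constant on $S^3$.

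### 5.3. Uniqueness of the Extremal Form

Suppose that $f$ is not constant on $S^3$ and attains equality in Equation (2). Then the functional $L$ of Section 5.1 lies in $\mathcal D$, and equality holds throughout Equation (10). So the equality case of Lemma 3 applies. Moreover, the atoms of $\mu_+$ point to minima of $f$, and those of $\mu_-$ point to maxima.

The form $g=f-f_{\rm sos}q^2$ is SOS, and $L(g)=0$. Hence $g=B(Q)$ for a positive semidefinite quadratic form $B$. Below, $Q(\cdot,\cdot)$ denotes the symmetric bilinear map associated with $Q$.

**Step 1: the atoms are fixed points of $Q$.** At an atom $e=tz_i-x$, we have

$$Q(e+x)=\varepsilon_it^2Q(x)=(\varphi(e)+1)\,Q(x).$$

Thus $Q(e)=Me$, where $Mz=\varphi(z)Q(x)-2Q(x,z)$. The map $M=-DQ(x)(I-x\varphi/2)$ is invertible, because $\varphi(x)\ne2$.

It follows that *a quadric vanishing at all fifteen atoms is zero*. Indeed, such a quadric lies in $W_L$, so it equals $m^tQ$ for some vector $m$. Then $m^tM$ vanishes on a spanning set, so $m=0$.

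We have $f_{\min}-f_{\rm sos}=\frac2{27}(f_{\max}-f_{\rm sos})$. By Lemma 3, the ratio $g(e)/q(e)$ therefore has the same value $c>0$ at all fifteen atoms. So $B\circ M=cq$. Replacing $Q$ by $M^{-1}Q$, we may assume that $M=I$ and $g=c\|Q\|^2$.

**Step 2: $Q$ is a gradient.** Each atom $e$ is a critical point of $g$ on the sphere of radius $\|e\|$. Hence $DQ(e)^te$ is parallel to $e$. Pairing with $e$ gives $DQ(e)^te=2e=2Q(e)$. By Step 1, $DQ(z)^tz=2Q(z)$ holds identically. So $Q=\nabla G$ for the cubic $G(z)=z^tQ(z)/3$.

Since $M=I$ and $\varphi(x)=8/3$, we get $Q(x)=\frac32x$ and $2Q(x,z)=\frac32\varphi(z)x-z$. The operator $Q(x,\cdot)$ is symmetric, so $\varphi$ is a positive multiple of $x^t$. For $Y\perp x$, it follows that

$$G(sx+Y)=\tfrac12s^3\|x\|^2-\tfrac12s\|Y\|^2+G_0(Y),\tag{11}$$

where $G_0$ is a cubic on $x^\perp$.

**Step 3: determining $G_0$.** For $i\ge5$, the two atoms $t_\pm z_i-x$ have equal norms. Since $t_++t_-=-\varphi(z_i)$, this reads $-\varphi(z_i)\|z_i\|^2=2x^tz_i$, which forces $z_i\perp x$. So $a_5,a_6,a_7$ form a basis of $x^\perp$. As $Q(a_i)$ is parallel to $x$, we have $\nabla G_0(a_i)=0$. In the coordinates $m=(m_1,m_2,m_3)$ of this basis, $G_0$ must therefore equal $c'm_1m_2m_3$.

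Next, put $n_j=y_j-x$. Since $r_j=2\theta\sigma_j-C=8/3=\varphi(x)$, we have $n_j\perp x$. Balancing gives $\|n_j\|^2=\frac35\|x\|^2$. As $Q(y_j)$ is parallel to $x$, Equation (11) gives $\nabla G_0(n_j)=n_j$. In particular, $G_0(n_j)=\|n_j\|^2/3$ does not depend on $j$.

Let $m^{(j)}$ be the coordinate vector of $n_j$, and let $\Gamma$ be the Gram matrix of $a_5,a_6,a_7$. Equations (4) and (5) give

$$\sum_jk_jm^{(j)}=0,\qquad \sum_jk_j\,m^{(j)}(m^{(j)})^t=I .$$

Also, $\Gamma m=c'(m_2m_3,\,m_1m_3,\,m_1m_2)$ at each $m=m^{(j)}$. Consider the identity

$$\Gamma^2=\sum_jk_j\,(\Gamma m^{(j)})(\Gamma m^{(j)})^t .$$

Each off-diagonal entry on the right has the form $c'\sum_jk_jG_0(n_j)\,m^{(j)}_i$, which is zero. So $\Gamma^2$ is diagonal, and so is its positive definite square root $\Gamma$.

Hence, in suitable orthonormal coordinates, $G_0=c''Y_1Y_2Y_3$ with $c''>0$. Every nonzero solution of $\nabla G_0(n)=n$ has $\|n\|^2=3/c''^2$, so $c''=\sqrt5/\|x\|$. Writing $\omega=s\|x\|$, we obtain

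$$\|x\|\,G=\tfrac12\omega^3-\tfrac12\omega\|Y\|^2+\sqrt5\,Y_1Y_2Y_3 .$$

Thus $g=c\|\nabla G\|^2$ is determined up to an isometry and a positive factor. By Section 5.2, one possible $g$ is $F-q^2/5$. This completes the proof of Theorem 1. □

### 5.4. Two Consequences

**Corollary 1.** *A positive quartic form in four variables with $f_{\max}\le\frac{27}2f_{\min}$ is a sum of squares. The constant $27/2$ is optimal.*

**Proof.** By Equation (2), $f_{\rm sos}\ge(27f_{\min}-2f_{\max})/25\ge0$. For $\gamma$ slightly larger than $1/5$, the form $F-\gamma q^2$ is positive and not SOS. Its ratio of maximum to minimum tends to $27/2$ as $\gamma\to1/5$. □

**Corollary 2.** *For a PnP instance with the cost in Equation (1), let $\bar p$ be the centroid of the points, and let $S=\sum_i\|p_i-\bar p\|^2$. Then*

$$f_{\rm sos}\le f_{\min}\le f_{\rm sos}+\frac2{27}\,(S-f_{\rm sos}),$$

*with equality on the right for the icosahedral instance.*

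**Proof.** Taking $T=-R\bar p$ shows that $f_{\max}\le S$. Equation (2) is equivalent to $f_{\min}-f_{\rm sos}\le\frac2{27}(f_{\max}-f_{\rm sos})$. For the icosahedron, $S=12=f_{\max}$. □

Thus a single $10\times10$ semidefinite program bounds the optimal PnP cost from both sides, whether or not the relaxation is tight.

## 6. Conclusions and Future Work

For quartic forms, the degree-four relaxation is exact on $S^2$ by Hilbert's theorem, and $S^3$ is the first sphere on which it can fail. We have determined its worst case there:

- The error is at most $8\%$ of the range of the objective.
- This value is attained by an essentially unique quartic, which is the cost of a twelve-point PnP instance.

The bound is relative to the range of the cost, not to its minimum, and it does not say how often the relaxation fails. Our proof obtains the balanced pair by a topological argument. When the relaxation fails, computing such a pair would give a rounding procedure, since one of the ten positive atoms has normalized cost at most $f_{\rm sos}+\frac2{27}(f_{\max}-f_{\rm sos})$. Other natural next steps are the exact constants for ternary sextics and for problems with several rotations.

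## Appendix A

The first lemma is a standard fact of equivariant degree theory. We include its short proof.

**Lemma A1.** *Let $\mathcal O\subset\mathbb R^n$ be open, and let $\Xi:\mathcal O\to\mathbb R^n$ be continuous with a compact zero set. Suppose that a linear involution preserves $\mathcal O$ and commutes with $\Xi$. Then the degree of $\Xi$ has the same parity as the degree of its restriction to the fixed space.*

**Proof.** Write points as $(v_+,v_-)$, according to the two eigenspaces. Work on a bounded invariant neighborhood of the zero set whose closure lies in $\mathcal O$. Approximate $\Xi$ there by a smooth map, and average to make it equivariant. Then add $(a,Bv_-)$, for a small vector $a$ and a small matrix $B$. None of these steps changes either degree.

For generic $(a,B)$, Sard's theorem makes all zeros with $v_-\ne0$ nondegenerate, and likewise all zeros of the restriction to $v_-=0$. At the latter, the derivative is block diagonal, and a generic $B$ makes its second block invertible too. Each degree now has the parity of the corresponding number of zeros. The zeros with $v_-\ne0$ come in pairs. □

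The second lemma is related to the theorem of Illmer and Netzer [19] that the nonnegative non-SOS forms make up a path-connected set. We give a direct proof of the statement we need.

**Lemma A2.** *If $L\in\mathcal D$ and $J_L$ takes a negative value, then $L$ is joined to $L_*$ by a path in $\mathcal D$.*

**Proof.** By a *configuration* we mean two bases $(a_1,\dots,a_4)$ and $(a_0,a_5,a_6,a_7)$ that satisfy the last identity in Equation (4). We call it *regular* if its eight points in $\mathbb{CP}^3$ are distinct and form the full zero set of three quadrics. The configurations of Lemma 1 are regular: take the members of $W_L$ that vanish at $x$.

By (R3), any seven points of a regular configuration impose independent conditions on quadrics. For nearby configurations, the quadrics through the eight points thus form a three-dimensional space that varies continuously, and the eight zeros stay simple and isolated. By the refined Bézout theorem [20], the zero set of three quadrics has at most eight irreducible components, so no other zeros appear. Hence regularity is an open condition.

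Given a regular configuration and any positive weights $w_1,\dots,w_7$ with sum one, consider

$$\sum_{i=1}^7\frac{\delta_{a_i}}{w_i}-\delta_{a_0}.$$

This is a pseudo-expectation, by Equation (9). By the equality case of that inequality, its kernel is spanned by the three quadrics through the eight points and one more quadric, with $h(a_0)=1$ and $h(a_i)=\varepsilon_iw_i$. These four have no common zero, so the functional lies in $\mathcal D$.

Start with the configuration and weights of $L$, and move the weights to those of $L_*$. The functional is now unaffected by permuting $a_1,\dots,a_4$. It is also unaffected by changing the sign of any vector. After a sign change and a path of invertible linear maps, we may assume that $a_0,a_5,a_6,a_7$ agree with those of $L_*$. After another sign change, $(a_1,\dots,a_4)$ differs from the corresponding basis of $L_*$ by a matrix in $SO(4)$. Such a matrix is a product of rotations, each acting on one pair of basis vectors.

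Consider one such rotation, applied to a regular configuration:

$$a_1(t)=a_1\cos t+a_2\sin t,\qquad a_2(t)=-a_1\sin t+a_2\cos t .$$

Up to order and sign, the result depends only on $t$ modulo $\pi/2$. We claim that *at most one point of this circle is irregular*.

The quadrics through the six fixed points form a four-dimensional space. Each of them satisfies $h(a_1)+h(a_2)=0$, so its restriction to the plane $\{\eta a_1+\zeta a_2\}$ is a combination of $2\eta\zeta$ and $\eta^2-\zeta^2$. Both occur: some member is nonzero at $a_1$, and some quadric through all eight points is nonzero on this plane. So we can choose a basis $h_1,h_2,h_3,h_4$ with restrictions $0,\ 0,\ 2\eta\zeta,\ \eta^2-\zeta^2$. The three quadrics

$$h_1,\qquad h_2,\qquad h_3\cos2t-h_4\sin2t$$

vanish on the rotated configuration. Its eight points are distinct, because $h_3$ and $h_4$ have no nontrivial common zero in the plane.

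Let $K_t$ be the function in (R3) for these three quadrics. For small $t$, the uniqueness of the relation in (R3) gives $K_t(a_i(t))=\pm K_t(a_0)$, with signs that do not depend on $t$. By analyticity, this holds for all $t$. Now $K_t(a_0)$ is a nonzero combination of $\cos2t$ and $\sin2t$, so it has exactly one zero modulo $\pi/2$. For every other $t$, all eight points are simple isolated zeros, and Bézout's theorem gives regularity. This proves the claim.

A circle with one point removed is connected. So any two regular configurations on such a circle are joined through regular ones, up to order and sign. Finally, perturb the angles in our product of rotations slightly, one after another, so that every intermediate configuration is regular. This gives a path in $\mathcal D$ from $L$ to a functional whose configuration is arbitrarily close to that of $L_*$. Since regularity is open, the path can be completed. □

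## References

1. Schweighofer, G.; Pinz, A. Globally optimal O(n) solution to the PnP problem for general camera models. In *Proceedings of the British Machine Vision Conference*, 2008.
2. Keren, D.; Osadchy, M.; Shahar, A. A fast and reliable solution to PnP, using polynomial homogeneity and a theorem of Hilbert. *Sensors* **2023**, *23*, 5585.
3. Hilbert, D. Ueber die Darstellung definiter Formen als Summe von Formenquadraten. *Math. Ann.* **1888**, *32*, 342–350.
4. Alfassi, Y.; Keren, D.; Reznick, B. The non-tightness of a convex relaxation to rotation recovery. *Sensors* **2021**, *21*, 7358.
5. Brynte, L.; Larsson, V.; Iglesias, J.P.; Olsson, C.; Kahl, F. On the tightness of semidefinite relaxations for rotation estimation. *J. Math. Imaging Vis.* **2022**, *64*, 57–67.
6. de Klerk, E.; Laurent, M.; Parrilo, P. On the equivalence of algebraic approaches to the minimization of forms on the simplex. In *Positive Polynomials in Control*; Springer, 2005.
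7. Nie, J. Sum of squares methods for minimizing polynomial forms over spheres and hypersurfaces. *Front. Math. China* **2012**, *7*, 321–346.
8. Fang, K.; Fawzi, H. The sum-of-squares hierarchy on the sphere and applications in quantum information theory. *Math. Program.* **2021**, *190*, 331–360.
9. Saunderson, J. A convex form that is not a sum of squares. *Math. Oper. Res.* **2023**, *48*, 569–582; arXiv:2105.08432.
10. El Khadir, B. On sum of squares representation of convex forms and generalized Cauchy–Schwarz inequalities. *SIAM J. Appl. Algebra Geom.* **2020**, *4*, 377–400.
11. Coleman, N.; Pasechnik, D.V. The cases of Hilbert 17th Problem where a quadratic multiplier suffices. arXiv:2612.43148.
12. Blekherman, G. Nonnegative polynomials and sums of squares. *J. Am. Math. Soc.* **2012**, *25*, 617–635; arXiv:1010.3465.
13. Cattani, E.; Dickenstein, A. Introduction to residues and resultants. In *Solving Polynomial Equations*; Springer, 2005; pp. 1–61.
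14. Griffiths, P.; Harris, J. *Principles of Algebraic Geometry*; Wiley, 1978; Chapter 5.
15. Deimling, K. *Nonlinear Functional Analysis*; Springer, 1985; Chapter 1.
16. Grigoriev, D. Complexity of Positivstellensatz proofs for the knapsack. *Comput. Complex.* **2001**, *10*, 139–154.
17. Laurent, M. Lower bound for the number of iterations in semidefinite hierarchies for the cut polytope. *Math. Oper. Res.* **2003**, *28*, 871–883.
18. Every convex ternary sextic is a sum of squares. Preprint, arXiv:2612.18636.
19. Illmer, M.; Netzer, T. On the topology of the set of nonnegative forms that are not sums of squares. arXiv:2611.07252.
20. Fulton, W. *Intersection Theory*, 2nd ed.; Springer, 1998; Section 12.3.
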